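# Behavioral Portfolio Selection with an Exponential Horizon: The Fixed Loss Can Become a Pareto Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Zhou showed that a prospect-theory investor with a known horizon accepts at most one fixed loss. This paper shows that their conclusion does not extend to a random horizon. The setting is a Black–Scholes market, an independent exponential horizon, and power utilities with exponents $\alpha$ on gains and $\beta$ on losses. We first give an exact well-posedness criterion for arbitrary probability distortions. We then take $\alpha<\beta<1$ and regular distortions under which the problem is well-posed and a small loss probability $p$ has weight about $p^\delta$, with $\delta<\beta$. Optimal wealth distributions exist as limits, have no atoms, and are generated by feedback portfolios. Suppose that $\delta$ exceeds an explicit threshold and that initial wealth is at most slightly above the reference point. Then the optimal loss has a Pareto tail with an explicit index, and no portfolio with wealth bounded below is optimal. The threshold is sharp when $\beta$ is close enough to 1.

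## 1 Introduction

Cumulative prospect theory (CPT) [Tversky and Kahneman (1992)] describes an investor who is risk-seeking on losses but overweights rare large losses. The first trait encourages her to let a loss grow, and the second encourages her to cap it. Jin and Zhou (2008) determined how the two balance in a complete continuous-time market with a known terminal date. Two of their findings concern us here.

- The problem is easily ill-posed. For instance, if the utility of gains and the pricing kernel are unbounded, a distortion on losses is necessary for well-posedness (their Theorem 3.2).
- If the utility of losses is strictly concave at zero, an optimal terminal wealth takes *at most one negative value* (their Theorem 4.1).

The second finding holds whatever the distortions are. It suggests that CPT investors limit their losses of their own accord.

Later work has extended the fixed-horizon theory in several directions. He and Zhou (2011), Xia and Zhou (2016) and Xu (2016) developed the quantile method. Jin and Zhou (2013) studied how the fixed loss grows with the reference point. Rásonyi and Rodrigues (2013) considered utility exponents $\alpha,\beta$ and distortions $p^\gamma,p^\delta$ on gains and losses. For a class of markets including Black–Scholes, they proved well-posedness and existence when $\alpha<\beta$, $\alpha<\gamma$ and $\delta<\beta$.

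Many investors, however, do not know when their wealth will be needed. The standard model for this is an independent exponential time [Merton (1971)]. Random horizons have been studied for concave utility [Blanchet-Scalliet *et al.* (2008)] and for reaching a goal [Bayraktar and Young (2016)]. The closest work on non-concave utility is Dehm, Nguyen and Stadje (2023), who showed that concavification can fail. None of these papers has probability distortion.

An unhedgeable horizon removes the main tool of Jin and Zhou, since the budget is no longer one linear constraint on a quantile function. Dynamic programming is also unavailable, because of the distortion. We replace the budget constraint by a differential inequality between the distribution of wealth and its expected local time.

For power utilities in a Black–Scholes market with an exponential horizon, the contributions are as follows.

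1. We give a necessary and sufficient condition for well-posedness, for arbitrary distortions. On the loss side its form changes at $\beta=1/2$.
2. Under Assumption 4.1 below, we prove that optimal distributions exist and have densities. Thus no fixed loss occurs with positive probability.
3. Under the same assumption, we find an explicit threshold for the distortion exponent above which an investor who takes losses at all takes *unbounded* ones. We compute their tail index, and show that deep in the loss region her stock holding is proportional to her current loss.

Several ideas are borrowed. Separating gains from losses comes from Jin and Zhou (2008). Optimizing over distributions and then realizing the optimizer dynamically is also the approach of Xu and Zhou (2013) to optimal stopping. The link between a martingale diffusion and its law at an exponential time is the subject of Cox, Hobson and Obłój (2011), and our budget constraint is a version with a controlled drift. The exponent $\kappa$ below is known from goal-reaching problems [Browne (1997), Bayraktar and Young (2016)].

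Section 2 sets up the model, and Sections 3 and 4 state the results. Sections 5–7 develop the method, and Section 8 completes the proofs. Section 9 gives an example and Section 10 concludes. A technical proof is placed in the appendix.

## 2 The Model

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$. The interest rate is zero. One stock is traded, with constant volatility $\sigma>0$ and market price of risk $\theta>0$.

A portfolio $\pi(\cdot)$ is the amount held in the stock. It is an $\mathcal F_t$-progressively measurable process on $[0,\infty)$ with locally square-integrable paths. Wealth in excess of a constant reference level satisfies
$$dx(t)=\sigma\pi(t)\,[\theta\,dt+dW(t)],\qquad x(0)=x_0\in\mathbb R. \tag{2.1}$$
As in Jin and Zhou (2008), a portfolio is *tame* if $x(\cdot)$ is bounded below by a constant, which may depend on the portfolio.

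**Assumption 2.1.** $u_+(x)=x^\alpha$ and $u_-(x)=k_-x^\beta$, where $0<\alpha<1$, $0<\beta\le1$ and $k_->0$. The distortions $T_\pm$ are increasing homeomorphisms of $[0,1]$.

This assumption holds throughout. A random variable $X$ with distribution function $F$ has value $V=V_+-V_-$, where
$$V_+=\int_0^\infty T_+(1-F(x))\,u_+'(x)\,dx,\qquad V_-=\int_{-\infty}^0T_-(F(x))\,u_-'(-x)\,dx. \tag{2.2}$$
We write $V(X)$ or $V(F)$ as convenient.

The horizon $\tau$ is exponential with rate $\lambda>0$ and independent of $W$. The problem is
$$\text{Maximize } V(x(\tau))\quad\text{subject to (2.1), with }\pi(\cdot)\text{ tame}. \tag{2.3}$$
Its supremum is denoted by $v^*$, and it is *well-posed* if $v^*<\infty$. The market and the horizon enter through
$$a:=\frac{2\lambda}{\theta^2},\qquad \kappa:=\frac a{1+a}.$$

Since $u_\pm$ are subadditive,
$$V_\pm(X+c)\le V_\pm(X)+u_\pm(|c|),\qquad c\in\mathbb R. \tag{2.4}$$
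In particular, well-posedness does not depend on $x_0$. The letter $C$ denotes a finite positive constant that may change from line to line.

## 3 Ill-Posedness

Consider the following conditions on gains and on losses:
$$\int_1^\infty T_+(x^{-\kappa})\,x^{\alpha-1}\,dx<\infty, \tag{G}$$
$$\begin{cases}\displaystyle\inf_{0<p\le1}\frac{T_-(p)}{p^\beta}>0&\text{if }\beta\le\frac12,\\[3mm] \displaystyle\int_0^1\Big(\frac{p^\beta}{T_-(p)}\Big)^{1/(2\beta-1)}\frac{dp}p<\infty&\text{if }\beta>\frac12.\end{cases} \tag{L}$$

**Theorem 3.1.**

(i) *If (G) fails, or (L) fails, or $\alpha>\beta$, then Problem (2.3) is ill-posed.*

(ii) *If (G) and (L) hold and $\alpha<\beta$, then it is well-posed.*

(iii) *If (G) and (L) hold and $\alpha=\beta$, then there is $k^*\in(0,\infty)$ such that it is well-posed if and only if $k_-\ge k^*$.*

The proof is in Section 6.

**Remark 3.1.** For $\beta=1$, condition (L) reads $\int_0^1dp/T_-(p)<\infty$. The identity fails this test, in agreement with Theorem 3.2 of Jin and Zhou (2008). A distortion of order $p\log^2(1/p)$ near zero already passes it.

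**Remark 3.2.** Let $T_+(p)=p^\gamma$, $T_-(p)=p^\delta$ and $\alpha<\beta$. Then (2.3) is well-posed exactly when $\alpha<\gamma\kappa$ and either $\delta<\beta$ or $\delta=\beta\le1/2$.

The last case is ill-posed at every fixed horizon. Indeed, if $\rho$ is the lognormal pricing kernel, a constant loss on $\{\rho>c\}$ with price 1 has $V_-=k_-E[\rho\mid\rho>c]^{-\beta}$, which tends to 0 as $c\to\infty$. So a random horizon can create well-posedness as well as destroy it.

## 4 Main Results

**Assumption 4.1.** $\alpha<\beta<1$ and (G) holds. On $(0,1)$ the distortions have continuous positive derivatives. Moreover,
$$\liminf_{p\downarrow0}\frac{T_+(p)}p>0,\qquad \lim_{p\downarrow0}\frac{pT_-'(p)}{T_-(p)}=\delta\in(0,\beta).$$

For any $\delta'\in(\delta,\beta)$, the last condition gives $T_-(p)\ge p^{\delta'}/C$. Hence (L) holds and the problem is well-posed.

Call $F$ an *optimal distribution* if it is the weak limit of the laws of $x(\tau)$ along a maximizing sequence for (2.3). In particular, an optimal portfolio, if there is one, generates an optimal distribution. We write $l\ge-\infty$ and $r\le\infty$ for the endpoints of the support of $F$.

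**Theorem 4.1.** *Let Assumption 4.1 hold. Every maximizing sequence has a subsequence along which the laws of $x(\tau)$ converge weakly. Every optimal distribution $F$ has the following properties.*

(i) *$V(F)=v^*$ and $l<x_0<r$. The distribution has a density, which is continuous and positive on $(l,r)$.*

(ii) *$F$ is the law of $x(\tau)$ under a feedback portfolio $\pi(t)=\theta R(x(t))/\sigma$, where $R$ is positive and locally absolutely continuous on $(l,r)$. This portfolio is tame if and only if $l>-\infty$.*

(iii) *$l<0$ whenever $x_0\le\bar x$, where $\bar x>0$ depends only on $a$ and the preferences.*

To describe the losses, define
$$D(b):=\beta(1-b)+(1-\beta)(b+ab^2),$$
$$\delta_0:=\frac{\sqrt{1+a}}{1+\sqrt{1+a}},\qquad \delta_1:=\min_{0\le b\le1-\delta_0}D(b).$$
The function $D$ is convex, with $D(1-\delta_0)=\delta_0$ and $D'(1-\delta_0)=2(1-\beta)\sqrt{1+a}-1$. Hence $\delta_1\le\delta_0$, and
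$$\delta_1=\delta_0\quad\text{if}\quad 2(1-\beta)\sqrt{1+a}\le1. \tag{4.1}$$

**Theorem 4.2.** *Let Assumption 4.1 hold, and let $F$ be an optimal distribution with $l<0$.*

(i) *Suppose $\delta>\delta_0$. Let $b^*$ be the smaller root of $D(b)=\delta$, and put $\xi:=1-2b^*-a(b^*)^2$. Then $b^*>0$, $\xi>0$ and $l=-\infty$. As $x\to\infty$,*
$$F(-x)=x^{-1/\xi+o(1)},\qquad \frac{R(-x)}x\to\frac\xi{b^*}.$$

(ii) *Suppose $\delta<\delta_1$. Then $\zeta:=1-2\delta+a(1-\delta)^2$ is positive, $l>-\infty$, and $F(l+x)=x^{1/\zeta+o(1)}$ as $x\downarrow0$.*

**Corollary 4.1.** *Let Assumption 4.1 hold. If $\delta<\delta_1$, then Problem (2.3) has an optimal portfolio. If $\delta>\delta_0$ and $x_0\le\bar x$, it has none, and imposing any fixed lower bound on wealth strictly lowers its value.*

Under (4.1), the corollary settles existence for $x_0\le\bar x$ and every $\delta\ne\delta_0$. If $\beta\le1/2$, then $\delta_1=\beta$, so an optimal portfolio always exists under Assumption 4.1.

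## 5 The Budget Constraint

For a distribution function $F$, let $f$ be the density of its absolutely continuous part.

Let $\mathcal M$ be the set of $F$ with $\int_{-\infty}^0(F+\sqrt f)\,dx<\infty$ for which there is a locally absolutely continuous function $K\ge0$ satisfying
$$K(-\infty)=0,\qquad K'\le2\sqrt{fK}+a\,(F-\mathbf 1_{x>x_0})\quad\text{a.e.} \tag{5.1}$$
We call $K$ a *budget function* of $F$, and call it *exact* if equality holds a.e. The number $K(x_0)$ plays the role of the price of the gain part in Jin and Zhou (2008). Outcomes below $x_0$ must generate it, and outcomes above $x_0$ spend it.

**Proposition 5.1.** *For every tame portfolio, the law of $x(\tau)$ belongs to $\mathcal M$.*

*Proof:* Write $X_t=x(t)$ and $H=\sigma\pi$, and fix a level $x$. The process $\varphi_t=((x+1-X_t)^+)^2$ is bounded. Its drift is at least $\frac12H^2\mathbf 1_{X<x+1}-2\theta^2\varphi$. Localization therefore gives
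$$E\int_0^\tau H^2\mathbf 1_{X\le x}\,dt<\infty.$$

Let $L^x$ be the semimartingale local time of $X$. For Borel sets $A$ bounded above, put
$$K(x):=\frac\lambda{\theta^2}EL^x_\tau,\qquad N(A):=\frac\lambda\theta E\int_0^\tau H\mathbf 1_{X\in A}\,dt.$$
Taking expectations in Tanaka's formula for $(x-X_\tau)^+$ gives
$$K(x)=2N((-\infty,x])+a\int_{-\infty}^x(F(s)-\mathbf 1_{s>x_0})\,ds.$$
Also $\lambda E\int_0^\tau\mathbf 1_{X\in A}\,dt=P\{X_\tau\in A\}$. The occupation formula and the Cauchy–Schwarz inequality now yield
$$N(A)^2\le P\{X_\tau\in A\}\int_AK\,dx.$$
So $N$ is absolutely continuous, and by Lebesgue differentiation its density is at most $\sqrt{fK}$. The conditions at $-\infty$ hold because $X$ is bounded below. *Q.E.D.*

**Lemma 5.1.** *Let $F\in\mathcal M$ have budget function $K$.*

(i) *$\sqrt{K(x)}\le\Gamma(x):=2\int_{-\infty}^x\sqrt f+\big(a\int_{-\infty}^xF\big)^{1/2}$.*

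(ii) *$F$ has an exact budget function.*

(iii) *If $x\ge x_0$ and $K(x)=0$, then $F(x)=1$.*

*Proof:* (i) The supremum $M$ of $K$ on $(-\infty,x]$ satisfies $M\le2\sqrt M\int_{-\infty}^x\sqrt f+a\int_{-\infty}^xF$. Solve this for $\sqrt M$.

(ii) Starting from $K$, iterate the monotone map
$$K\mapsto\int_{-\infty}^{\,\cdot}\big[2\sqrt{fK}+a(F-\mathbf 1_{x>x_0})\big]dx.$$
The iterates increase, and by induction they stay below $\Gamma^2$. Their limit is exact.

(iii) As $h\downarrow0$, we have $I:=\int_x^{x+h}\sqrt f=o(\sqrt h)$. As in (i), $K\le4I^2$ on $[x,x+h]$. Hence
$$0\le K(x+h)\le4I^2-ah(1-F(x+h)),$$
which forces $F(x)=1$. *Q.E.D.*

We shall also use two invariances of the differential inequality in (5.1). First, it is preserved on any interval when a nonnegative constant is added to $K$. Second, one may *stretch a tail*. If $x_1\le x_0$ and $s>0$, the pair defined by
$$\tilde F(x_1+s(x-x_1))=F(x),\qquad\tilde K(x_1+s(x-x_1))=sK(x),\qquad x<x_1, \tag{5.2}$$
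satisfies the inequality to the left of $x_1$. The same holds to the right of any $x_2\ge x_0$.

The following converse of Proposition 5.1 is proved in the appendix.

**Proposition 5.2.** *Let $F\in\mathcal M$ be absolutely continuous, with $l<x_0<r$ and an exact budget function $K$. Suppose that on $(l,r)$ the functions $f$ and $K$ are positive, and that $R:=\sqrt{K/f}$ is locally of bounded variation and locally bounded away from zero. Suppose also that at each endpoint either $K\to0$ or $\int dx/R$ diverges. Then*
$$dX=\theta R(X)(\theta\,dt+dW),\qquad X_0=x_0,$$
*has a strong solution that stays in $(l,r)$, and $X_\tau$ has law $F$.*

## 6 Positive and Negative Parts

In this section $x_0=0$.

### 6.1 The positive part

**Lemma 6.1.** *If $F\in\mathcal M$ has budget function $K$, then $1-F(x)\le2(K(0)/x)^\kappa$ for $x>0$. Under (G), therefore, $V_+(F)\le CK(0)^\alpha$.*

*Proof:* For $h>0$, put $\varphi(x)=(x+h)^\kappa$ and $R(x)=(1+a)(x+h)$. Then $\varphi''=-\varphi'/R$ and $R\varphi'=a\varphi$. Since $2\sqrt{fK}\le Rf+K/R$, on $(0,\infty)$ we have
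$$d\big[\varphi'K+a\varphi(1-F)\big]\le\Big[\varphi''K+\varphi'\Big(Rf+\frac KR\Big)-a\varphi f\Big]dx=0.$$
Thus $ax^\kappa(1-F(x))\le\kappa h^{\kappa-1}K(0)+ah^\kappa$. Take $h=K(0)$, or let $h\downarrow0$ if $K(0)=0$. The bound on $V_+$ follows by a change of variable in (2.2). *Q.E.D.*

### 6.2 The negative part

Put $\varrho:=1/(2\beta)$ and $\omega_j:=2^{j\beta}T_-(2^{-j-1})$ for $j\ge0$. Because $T_-$ is monotone, (L) says that $\inf_j\omega_j>0$ if $\varrho\ge1$, and that $\sum_j\omega_j^{-\varrho/(1-\varrho)}<\infty$ if $\varrho<1$. By Hölder's inequality and its case of equality, (L) is therefore equivalent to
$$\sum_jz_j^\varrho\le C\Big(\sum_j\omega_jz_j\Big)^\varrho\quad\text{for all sequences }z_j\ge0. \tag{6.1}$$

For any distribution function $F$, let $L_j$ be the length of $\{x<0:F(x)>2^{-j-1}\}$, with $L_{-1}=0$. On $(-L_j,-L_{j-1})$ we have $2^{-j-1}<F\le2^{-j}$. Applying the Cauchy–Schwarz inequality on each such interval gives
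$$\Gamma(x)\le(2+\sqrt a)\sum_{j\ge J}(2^{-j}L_j)^{1/2}\qquad\text{if }x\le0\text{ and }F(x)\le2^{-J}. \tag{6.2}$$

**Lemma 6.2.** *Under (L), every budget function of an $F\in\mathcal M$ satisfies $K(0)\le C(V_-(F)/k_-)^{1/\beta}$.*

*Proof:* Put $z_j:=2^{-j\beta}(L_j^\beta-L_{j-1}^\beta)$. Then $V_-(F)\ge k_-\sum_j\omega_jz_j$, and
$$(2^{-j}L_j)^{1/2}=\Big(\sum_{i\le j}2^{-(j-i)\beta}z_i\Big)^\varrho.$$
Convolution with a decaying geometric sequence is bounded on $\ell^\varrho$. This follows from Young's inequality if $\varrho\ge1$, and from subadditivity if $\varrho<1$. Lemma 5.1(i) and (6.2) thus give $\sqrt{K(0)}\le C\sum_jz_j^\varrho$. Now apply (6.1). *Q.E.D.*

Both estimates are sharp up to constants.

**Lemma 6.3.** *Given $z_0,\dots,z_N>0$, there is a tame portfolio for which the law of $x(\tau)$ satisfies*
$$V_-\le k_-\sum_j\omega_jz_j,\qquad 1-F(x)=\tfrac12(1+x/h)^{-\kappa}\quad(x\ge0),$$
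*with $h\ge\big(\sum_jz_j^\varrho\big)^2/(2a(1+a))$.*

*Proof:* Going left from 0, lay out adjacent intervals $I_0,\dots,I_N$ of lengths $2^jz_j^{1/\beta}$. For $j<N$, let $F$ rise linearly from $2^{-j-2}$ to $2^{-j-1}$ on $I_j$. On $I_N$, let it rise linearly from 0 to $2^{-N-1}$. The bound on $V_-$ follows from the subadditivity of $u_-$.

On $I_N$ put $K(x)=A^2(x-l)^2f$, where $A>0$ solves $2A^2=2A+a$. This gives equality in (5.1). Continue the solution up to 0. Since $(\sqrt K)'\ge\sqrt f$, we get $\sqrt{K(0)}\ge\frac12\sum_jz_j^\varrho$.

Put $h=2K(0)/(a(1+a))$. For $x\ge0$, define $F$ as in the statement and set $K=a(1+a)(x+h)(1-F)$. Then $K'=\sqrt{fK}=a(1-F)$, so $K$ is exact. Moreover $R=(1+a)(x+h)$ for $x>0$. Proposition 5.2 applies. *Q.E.D.*

*Proof of Theorem 3.1:* By (2.4) we may take $x_0=0$.

If (G) fails, the portfolios of Lemma 6.3 have $V_+=\infty$. Otherwise they have $V_+=C_0h^\alpha$ for a fixed $C_0>0$. If (L) fails, then so does (6.1), and $h$ can be made arbitrarily large while $\sum_j\omega_jz_j=1$. If $\alpha>\beta$, multiply any one of these portfolios by a large constant. This proves (i).

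Under (G) and (L), Lemmas 6.1 and 6.2 give
$$V_+(F)\le C\,(V_-(F)/k_-)^{\alpha/\beta},\qquad F\in\mathcal M. \tag{6.3}$$
With Proposition 5.1, this proves (ii).

For (iii), let $k^*$ be the supremum of $V_+/(V_-/k_-)$ over tame portfolios with $V_->0$. It is finite by (6.3) and positive by Lemma 6.3. If $k_-\ge k^*$, then $V\le0$ for every tame portfolio. If $k_-<k^*$, some tame portfolio has $V>0$ and can be scaled up. *Q.E.D.*

## 7 The Problem over Distributions

From now on Assumption 4.1 holds and $x_0$ is arbitrary. For $|x_0|<n\le\infty$, let $\mathcal M_n$ be the set of $F\in\mathcal M$ with $l\ge-n$.

### 7.1 Existence

**Proposition 7.1.** *Every maximizing sequence for $V$ on $\mathcal M_n$ has a subsequence converging weakly to a maximizer in $\mathcal M_n$.*

*Proof:* Let $F_i$ be the sequence, with exact budget functions $K_i$. We apply Section 6 to the laws translated by $-x_0$.

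By (2.4), (6.3) and $\alpha<\beta$, the values $V_-$ of the translated laws are bounded. Since $T_-(p)\ge p^{\delta'}/C$, their lengths satisfy $L_j\le C2^{j\delta'/\beta}$ uniformly in $i$. The series in (6.2) therefore converges uniformly in $i$. It follows that the $K_i$ are locally uniformly bounded, and tend to 0 at $-\infty$ uniformly in $i$.

The bound on $L_j$ and Lemma 6.1 give tightness. Pass to a subsequence with weak limit $F$. By Lemma 6.1, (G) and dominated convergence, $V_+(F_i)\to V_+(F)$. By Fatou's lemma, $V_-(F)\le\liminf V_-(F_i)$. It remains to show that $F\in\mathcal M_n$. The bound on the support is clear, and the integrability condition follows from (6.2).

The functions $\sqrt{f_iK_i}$ are bounded in $L^2_{\rm loc}$. Along a further subsequence they converge weakly to some $G$, and $K_i\to K$ locally uniformly. Then $K\ge0$, $K(-\infty)=0$ and $K'=2G+a(F-\mathbf 1_{x>x_0})$. For each compact interval $I$, the Cauchy–Schwarz inequality and weak convergence give
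$$\Big(\int_IG\,dx\Big)^2\le\int_IdF\int_IK\,dx.$$
Hence $G\le\sqrt{fK}$ a.e. *Q.E.D.*

### 7.2 Regularity and first-order conditions

On $(l,r)\setminus\{0\}$, define the positive, locally integrable function
$$q(x):=\begin{cases}T_+'(1-F(x))\,u_+'(x),&x>0,\\ T_-'(F(x))\,u_-'(-x),&x<0.\end{cases}$$

**Proposition 7.2.** *Let $F$ maximize $V$ on $\mathcal M_n$, and suppose that it is not the point mass at $x_0$. Let $K$ be an exact budget function. Then the hypotheses of Proposition 5.2 hold. Moreover, $R$ is locally absolutely continuous, and for some constant $\Lambda\ge0$,*
$$R'=1+a-\frac{\Lambda q}y,\qquad\text{where } y(x):=\exp\Big(-\int_{x_0}^x\frac{ds}{R(s)}\Big). \tag{7.1}$$
*If $n=\infty$ and $l<0$, then $\Lambda>0$ and*
$$y(x)K(x)=\Lambda\int_l^x(x-s)\,q(s)f(s)\,ds,\qquad l<x<\min(0,x_0). \tag{7.2}$$

*Proof:* By Lemma 5.1(iii), $l<x_0$. Also $r>x_0$, since otherwise the point mass at $x_0$ would be strictly better. On $(l,x_0)$ we have $K'\ge aF>0$. With Lemma 5.1(iii), this shows that $K>0$ on $(l,r)$. Thus $c:=\sqrt{f/K}$ belongs to $L^2_{\rm loc}(l,r)$.

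*Step 1. If $r<\infty$, then $K(r)=0$.* Otherwise, choose $x_0<x_2<r<r'$ with $a(r'-x_2)<K(x_2)$, and move all the mass above $x_2$ to $r'$. Continue $K$ from $x_2$ with slope $-a(1-F(x_2))$ up to $r'$, and as a constant afterwards. This is a budget function for a strictly better law.

*Step 2. The density $f$ does not vanish a.e. on any interval $[x_1,x_2]\subset(l,x_0)$.* Suppose that it does. Let $\phi$ be 0 to the left of $x_1$ and rise linearly to 1 at $x_2$. For $x<x_2$, put
$$\tilde F=(1-\eta)F+\eta F(x_1)\phi,\qquad\tilde K=(1-\eta)K+\eta K(x_2)\phi,$$
and leave both functions unchanged from $x_2$ on.

To the left of $x_1$, (5.1) holds by homogeneity. On $[x_1,x_2]$ we have $\tilde K'\le a\tilde F+C\eta$, whereas $(\tilde f\tilde K)^{1/2}\ge\sqrt\eta/C$. So $\tilde F\in\mathcal M_n$ for small $\eta>0$. But $\tilde F\le F$, with strict inequality on an interval. This contradicts optimality.

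*Step 3. Variations on a compact interval.* Fix $l<x_1<x_0<x_2<r$, and let $\nu$ be the singular part of $dF$ on $[x_1,x_2]$. For $(\tilde c,\vartheta)$ near $(c,1)$ in $L^2(x_1,x_2)\times\mathbb R$, solve the linear system
$$\begin{aligned}\tilde F(x)&=F(x_1-)+\int_{x_1}^x\tilde c^{\,2}\tilde K\,ds+\vartheta\,\nu([x_1,x]),\\ \tilde K(x)&=K(x_1)+\int_{x_1}^x\big[2\tilde c\tilde K+a(\tilde F-\mathbf 1_{s>x_0})\big]ds.\end{aligned} \tag{7.3}$$
The solution is continuously differentiable in $(\tilde c,\vartheta)$ in the supremum norm. In particular, $\tilde K>0$. Under the constraints
$$\tilde F(x_2)=F(x_2),\qquad\tilde K(x_2)\ge K(x_2),$$
replacing $F$ by $\tilde F$ on $[x_1,x_2]$ gives an element of $\mathcal M_n$.

On $[x_1,x_2)$, the values of $F$ lie in a compact subset of $(0,1)$. So the objective is also continuously differentiable. With hats denoting first variations, $\hat V=-\int q\hat F\,dx$.

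We use the Fritz John rule [Clarke (1983), Theorem 6.1.1]. At a local maximum of a $C^1$ function on a Banach space under finitely many $C^1$ constraints, some Lagrangian is stationary whose multipliers are not all zero and are nonnegative for the objective and the inequalities. Thus
$$\Lambda V+y_2\tilde K(x_2)-w_2\tilde F(x_2)$$
is stationary for some nonzero triple $(\Lambda,y_2,w_2)$ with $\Lambda,y_2\ge0$.

Let $(y,w)$ solve
$$y'=wc^2-2cy,\qquad w'=ay-\Lambda q,\qquad (y,w)(x_2)=(y_2,w_2). \tag{7.4}$$
Linearizing (7.3) gives
$$d(y\hat K-w\hat F)=\big[\Lambda q\hat F+2K(y-wc)\hat c\big]dx-\hat\vartheta\,w\,d\nu. \tag{7.5}$$
Stationarity therefore means that $y=wc$ a.e. and $\int w\,d\nu=0$. In particular, $y'=-cy$.

Suppose $y_2=0$. Then $y\equiv0$ and $w'=-\Lambda q$, so $w$ has at most one zero. Hence $c=0$ a.e., contrary to Step 2. Thus $y>0$, and we normalize $y(x_0)=1$. It follows that $w\ge0$ and $c=y/w$ a.e.

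Since $w'\le ay$, a zero of $w$ at a point $x_3<x_2$ would give $c(x)\ge1/(C(x-x_3))$ to its right. This is impossible for $c\in L^2$. So $w>0$ on $[x_1,x_2)$, and $\nu$ vanishes there.

Since $x_1$ and $x_2$ are arbitrary, $F$ is absolutely continuous on $(l,r)$. Its density has a continuous positive version, for which $R=1/c=w/y$. Now (7.4) gives (7.1). Equation (7.1) determines $\Lambda$, so $\Lambda$ does not depend on the interval or on the choice of multipliers.

*Step 4. If $c$ is bounded near a finite endpoint, that endpoint is not an atom.* Suppose it is an atom. Repeat Step 3 with $x_1=l$, respectively $x_2=r$, including the atom in $\nu$. The values of $F$ on $[x_1,x_2)$ still lie in a compact subset of $(0,1)$.

We still have $\tilde K\ge0$. Near $l$, solve the second equation of (7.3) forwards and use $\tilde F>0$. Near $r$, solve it backwards from $\tilde K(r)\ge0$ and use $\tilde F<1$. Since $c$ is bounded near the endpoint, $w=y/c$ is positive at it. This contradicts $\int w\,d\nu=0$.

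*Step 5. There is no atom at $l$.* If there were one, then $K(x)\ge aF(l)(x-l)$ near $l$. By Step 4, $\liminf_{x\downarrow l}R(x)=0$. Since $R'\le1+a$, this gives $R(x)\le(1+a)(x-l)$. Then $f=K/R^2$ is not integrable, a contradiction.

*Step 6. There is no atom at $r$.* Suppose there is one. Stretching the tail above $x_2$ by a factor $s\ge1$ moves the atom up by $(s-1)(r-x_2)$. For $s$ near 1, this raises $V$ by at least $\eta(s-1)(r-x_2)$, where $\eta>0$ does not depend on $x_2$. If $r=0$, then $\eta$ can be taken arbitrarily large, because $u_+'(0+)=\infty$.

Repeat Step 3 with the extra variable $s\ge1$. Add this linear term to the objective, and use the constraint $\tilde K(x_2)\ge sK(x_2)$, as (5.2) requires. The condition for $s$ reads
$$\Lambda\eta(r-x_2)\le y(x_2)K(x_2).$$
By Step 1 and $K'\ge-a$, we have $K(x_2)\le a(r-x_2)$. Hence $y\ge\Lambda\eta/a$ near $r$.

If $\Lambda=0$, then $R$ is increasing, so $R(r-)>0$. If $\Lambda>0$, then $r\ne0$, the integral $\int^rdx/R$ is finite, and $R'$ is bounded near $r$ by (7.1). Again $R(r-)>0$. Either case contradicts Step 4.

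We can now check the endpoint conditions of Proposition 5.2. At $l$ we have $K\to0$. At a finite $r$ we use Step 1. If $r=\infty$, then $R'\le1+a$ gives $\int^\infty dx/R=\infty$.

*Step 7. Proof of (7.2).* Let $n=\infty$ and $l<x_1<\min(0,x_0)$. In Step 3, also stretch the tail below $x_1$ by a factor $s$ near 1. The initial value in (7.3) becomes $sK(x_1)$, and the tail contributes
$$-\int_l^{x_1}u_-\big(|x_1|+s(x_1-x)\big)\,dT_-(F(x))$$
to $V$. Since $V_-(F)<\infty$, this is continuously differentiable in $s$ by dominated convergence. Its derivative at $s=1$ is $-\int_l^{x_1}(x_1-x)qf\,dx$. By (7.5), stationarity in $s$ is exactly (7.2) at $x_1$. As $yK>0$, we get $\Lambda>0$. *Q.E.D.*

## 8 Proof of Main Results

*Proof of Theorem 4.1:* We first show that $v^*=\max_{\mathcal M}V$. Proposition 5.1 gives $v^*\le\max_{\mathcal M}V$. For finite $n$, Propositions 7.1, 7.2 and 5.2 show that $\max_{\mathcal M_n}V$ is attained by a tame portfolio. It therefore suffices to approximate a maximizer $F\in\mathcal M$ with $l=-\infty$.

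Let $X$ have law $F$, and let $K$ be exact. On $[-n,x_0]$ put $K_n=\big(\sqrt K-\sqrt{K(-n)}\big)^2$. Then
$$K_n'=\sqrt{K_n/K}\;K'\le2\sqrt{fK_n}+aF,\qquad s_n:=\frac{K_n(x_0)}{K(x_0)}\to1.$$
Define $X_n=\max(X,-n)$ on $\{X\le x_0\}$, and $X_n=x_0+s_n(X-x_0)$ elsewhere. By the stretching property, the law of $X_n$ lies in $\mathcal M_n$. Moreover $X_n\to X$ and $\min(X,x_0)\le X_n\le\max(X,x_0)$. Dominated convergence gives $V(X_n)\to V(X)$, as required.

Proposition 7.1 now gives the compactness assertion, and shows that optimal distributions maximize $V$ on $\mathcal M$.

Next we exclude the point mass at $x_0$. Let $Y$ be the wealth at $\tau$ of a portfolio from Lemma 6.3, and consider $x_0+\eta Y$ for small $\eta>0$. If $x_0=0$, its value is $\eta^\alpha V_+(Y)-\eta^\beta V_-(Y)>0$. If $x_0\ne0$, the levels below $x_0$ lower (2.2) by at most $C\eta$, because $Y$ is bounded below. The levels between $x_0^++1$ and $x_0^++2$ raise it by at least $T_+(\eta^\kappa/C)/C$, which is at least a constant times $\eta^\kappa$. Since $\kappa<1$, the point mass is not optimal. Parts (i) and (ii) now follow from Propositions 7.2 and 5.2.

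For (iii), if $x_0\le0$ then $l<x_0\le0$. If $x_0>0$ and $l\ge0$, then $K(x_0)\le Cx_0$ by Lemma 5.1(i). So $V(F)\le Cx_0^\alpha$ by Lemma 6.1 and (2.4). But $v^*$ is at least its value at $x_0=0$, which is positive. Hence $l\ge0$ is impossible for small $x_0>0$. *Q.E.D.*

*Proof of Theorem 4.2:* We work on $(l,\min(0,x_0))$ and use $t=\log F(x)$ as the independent variable. Thus $x\downarrow l$ corresponds to $t\to-\infty$, and all limits refer to this regime. Dots denote derivatives in $t$.

*Step 1. A planar system.* Put
$$m(x):=\int_l^xqf\,ds,\qquad S(x):=\int_l^xm\,ds=\frac{yK}\Lambda,$$
where the last equality is (7.2). Define the positive quantities
$$b:=\frac{RF}K,\qquad z:=\frac S{|x|m},\qquad e:=\frac{qF}m,\qquad g(b):=b+ab^2.$$
We have $f=K/R^2$, $K'=2K/R+aF$ and $y'=-y/R$. These give
$$\dot x=bR,\qquad \frac{\dot S}S=g(b),\qquad\frac{\dot m}m=e,\qquad\frac{\dot x}{|x|}=g(b)z. \tag{8.1}$$
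By (7.1), $(yK-yRF)'=\Lambda qF$. Equivalently,
$$\big((1-b)S\big)'=qF. \tag{8.2}$$
Consequently,
$$\dot b=g(b)(1-b-e),\qquad \frac{\dot z}z=g(b)(1+z)-e. \tag{8.3}$$
If $b>1$ somewhere, the first equation makes $b$ blow up backwards at a finite value of $t$. Hence $0<b\le1$.

We now eliminate $e$. Put
$$\Theta(x):=\int_l^xT_-(F(s))\,u_-'(|s|)\,ds,\qquad \varepsilon:=\frac{FT_-'(F)}{T_-(F)}.$$
Then $\Theta$ is finite and $\varepsilon\to\delta$. Since $(1-b)S\to0$, integrating (8.2) gives $(1-b)S=\bar\varepsilon\,\Theta$, where $\bar\varepsilon\to\delta$.

The identity $su_-'(s)=\beta u_-(s)$ and Fubini's theorem give
$$S+|x|m=\beta\int_l^xu_-(|s|)\,dT_-(F(s))=\beta\Theta+|x|\,T_-(F)\,u_-'(|x|).$$
Dividing by $|x|m$, we obtain
$$\frac e\varepsilon=\frac{T_-(F)\,u_-'(|x|)}m=1+z-\frac{\beta(1-b)z}{\bar\varepsilon}. \tag{8.4}$$
The middle expression is at least 1, because $u_-'$ is decreasing. Hence $\beta(1-b)\le\bar\varepsilon$, and so $\liminf b\ge1-\delta/\beta>0$.

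Define
$$h(z):=1-\frac{\delta(1+z)}{1+\beta z},\qquad\Xi(b,z):=(g(b)-\delta)(1+z)+\beta(1-b)z.$$
Substituting (8.4) into (8.3) gives
$$\begin{aligned}\dot b&=g(b)\big[(1+\beta z)(h(z)-b)+o(1)(1+z)\big],\\ \dot z/z&=\Xi(b,z)+o(1)(1+z).\end{aligned} \tag{8.5}$$
The function $h$ maps $[0,\infty)$ decreasingly onto $(1-\delta/\beta,\,1-\delta]$. The function $\Xi$ is increasing in $b\ge0$, and $\Xi\ge-\delta+(\beta-\delta)z$. Hence $\dot z>0$ when $z$ is large and $t$ is very negative. So $z$ stays bounded as $t\to-\infty$.

*Step 2. Upper and lower limits.* We use the fluctuation method [Hirsch, Hanisch and Gabriel (1985)]. It rests on the fact that a bounded $C^1$ function approaches each of its upper and lower limits along a sequence on which its derivative tends to 0.

Denote these limits by $\bar b,\underline b,\bar z,\underline z$. The first equation of (8.5) gives
$$h(\bar z)\le\underline b\le\bar b\le h(\underline z). \tag{8.6}$$
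Put $\Psi(z):=\Xi(h(z),z)$. We claim that
$$\Psi(\underline z)\ge0,\qquad\text{and}\qquad\Psi(\bar z)\le0\ \text{ if }\bar z>0. \tag{8.7}$$
If $\bar z>0$, the second equation of (8.5) gives $\Xi(b',\bar z)=0$ for some $b'\ge\underline b\ge h(\bar z)$. Thus $\Psi(\bar z)\le0$.

Suppose that $\Psi(\underline z)<0$. By (8.6), there is $\eta>0$ such that $\dot z/z\le-\eta$ whenever $t$ is sufficiently negative and $z\le\underline z+\eta$. As $t$ decreases, $z$ then leaves this region and cannot return. This contradicts the definition of $\underline z$, and (8.7) is proved.

*Step 3. The sign of $\Psi$.* With $b=h(z)$, direct calculation gives
$$\Psi(z)=g(b)z-(1-2b-ab^2)=\frac{1+z}{1-\beta}\,\big(D(b)-\delta\big). \tag{8.8}$$
The positive root of $1-2b-ab^2$ is $1-\delta_0$. Therefore $\Psi(0)=1-2\delta+a(1-\delta)^2$ has the sign of $\delta_0-\delta$.

(i) Let $\delta>\delta_0$. Then $D(1-\delta)<\delta$, whereas
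$$D(1-\delta/\beta)=\delta+(1-\beta)\,g(1-\delta/\beta)>\delta.$$
By convexity, $D(b)=\delta$ has exactly one root between these points, and it is the smaller root $b^*$. Write $b^*=h(z^*)$ with $z^*>0$. Then $\Psi<0$ on $[0,z^*)$ and $\Psi>0$ on $(z^*,\infty)$.

By (8.7), $\bar z\le z^*\le\underline z$. Hence $z\to z^*$, and $b\to b^*$ by (8.6). Now (8.1) and (8.8) give
$$-\frac{d\log|x|}{d\log F}=g(b)z\to\xi>0,\qquad\frac R{|x|}=\frac{g(b)z}b\to\frac\xi{b^*}.$$
This proves (i).

(ii) Let $\delta<\delta_1$. Then $\Psi(0)=\zeta>0$. By (8.8), a zero of $\Psi$ would give $b\in(0,1-\delta_0]$ with $D(b)=\delta$, contrary to $\delta<\delta_1$. So $\Psi>0$ everywhere.

By (8.7) and (8.6), $z\to0$ and $b\to1-\delta$. Then $\dot z/z\to\zeta$, so $\dot x/|x|=\exp\{(\zeta+o(1))t\}$. This is integrable at $-\infty$. Hence $l$ is finite and $x-l=F(x)^{\zeta+o(1)}$. *Q.E.D.*

*Proof of Corollary 4.1:* If $\delta<\delta_1$, every optimal distribution has $l>-\infty$. Theorem 4.1(ii) then supplies a tame optimal portfolio. If $\delta>\delta_0$ and $x_0\le\bar x$, every optimal distribution has $l=-\infty$. By Theorem 4.1, no maximizing sequence can then have a common lower bound on wealth. *Q.E.D.*

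## 9 An Example with the Tversky–Kahneman Distortions

Take
$$T_-(p)=\frac{p^\delta}{(p^\delta+(1-p)^\delta)^{1/\delta}},$$
and let $T_+$ have the same form with exponent $\gamma$. We use the estimates $\beta=0.88$, $\delta=0.69$, $\gamma=0.61$ and $k_-=2.25$ of Tversky and Kahneman (1992). Their estimate $\alpha=0.88$ violates (G), which here reads $\alpha<\gamma\kappa$. We take $\alpha=0.3$ instead. Let $\theta=0.4$, $\sigma=0.2$ and $x_0\le0$.

With any fixed horizon, Theorem 4.1 of Jin and Zhou (2008) allows an optimal terminal wealth only one negative value.

Now let the horizon be exponential with mean ten years. Then $a=1.25$, $\kappa=5/9$ and $\delta_0=0.6$, and Assumption 4.1 holds. The equation $D(b)=\delta$ becomes
$$0.15\,b^2-0.76\,b+0.19=0.$$
So $b^*\approx0.264$ and $\xi\approx0.386$. The optimal loss has tail index $1/\xi\approx2.59$, and in particular an infinite third moment. Far below the reference point, the investor holds about 2.9 times her current loss in the stock. These tail constants do not depend on the loss aversion $k_-$, so no increase in loss aversion makes the loss bounded.

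With a mean horizon of two years, $a=6.25$, condition (4.1) holds, and $\delta_1=\delta_0\approx0.73$. The optimal loss is then bounded, although its upper bound is never reached. The change of regime occurs at $a=(2\delta-1)/(1-\delta)^2$, which corresponds to a mean horizon of about 3.2 years.

## 10 Concluding Remarks

The fixed loss of Jin and Zhou depends on the horizon being known. Under Assumption 4.1, an exponential horizon replaces it by a continuous distribution of losses. When $\delta>\delta_0$ and $x_0\le\bar x$, even boundedness is lost. Tameness, which their optimal payoffs satisfy automatically, then prevents an optimal portfolio from existing.

Two questions remain open. We have not decided whether the loss is bounded for $\delta_1\le\delta\le\delta_0$, a range that reduces to one point under (4.1). Also, the budget constraint (5.1) relies on a constant hazard rate, and other horizon distributions would need a time-dependent version of it.

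## Appendix: Proof of Proposition 5.2

Weak solutions exist up to the exit time from $(l,r)$ [Karatzas and Shreve (1991), Section 5.5]. Nakao (1972) proves pathwise uniqueness for bounded measurable coefficients when the diffusion coefficient is bounded away from zero and locally of bounded variation. Localization and the Yamada–Watanabe theorem therefore give a strong solution up to the exit time.

*The solution does not exit.* Define a scale function $s$ and functions $\mu,\psi$ by
$$s'(x)=\exp\Big(-2\int_{x_0}^x\frac1R\Big),\qquad\mu=\frac1{R^2s'},\qquad\psi=Ks'.$$
Exactness of $K$ gives $\psi'=as'(F-\mathbf 1_{x>x_0})$, and clearly $f=\psi\mu$.

By Feller's test [Karatzas and Shreve (1991), Theorem 5.5.29], $l$ can be reached only if $s(l+)$ is finite and $(s-s(l+))\mu$ is integrable near $l$. Suppose this is so. There are two cases.

- If $\psi(l+)>0$, then $\mu=f/\psi$ is integrable near $l$. By the Cauchy–Schwarz inequality, so is $1/R=\sqrt{s'\mu}$. Then $s'$ is bounded near $l$, and $K=\psi/s'$ does not tend to 0. This contradicts the endpoint hypothesis.
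- If $\psi(l+)=0$, then $\psi\le aF\,(s-s(l+))$ near $l$. Hence $f/F\le a(s-s(l+))\mu$ is integrable there. This contradicts $F(l+)=0$.

The same argument with $1-F$ in place of $F$ applies at $r$.

*The law of $X_\tau$.* Let $G\ge0$ be bounded and continuous, and fix $l<x_1<x_0<x_2<r$. Let $\varphi\in W^{2,\infty}(x_1,x_2)$ solve
$$\varphi-\frac1a\big(R^2\varphi''+2R\varphi'\big)=G,\qquad\varphi(x_1)=\varphi(x_2)=0.$$
By Itô's formula,
$$\varphi(x)=E_x\big[G(X_\tau);\ X\text{ stays in }(x_1,x_2)\text{ up to }\tau\big]\ge0.$$
In particular, $\varphi'(x_1)\ge0\ge\varphi'(x_2)$.

We have $R^2f=K$ and $2Rf=K'-a(F-\mathbf 1_{x>x_0})$. Multiplying the equation for $\varphi$ by $f$ and integrating by parts gives
$$\int_{x_1}^{x_2}Gf\,dx=\varphi(x_0)-\frac1a\big[K\varphi'\big]_{x_1}^{x_2}\ge\varphi(x_0).$$
Letting $x_1\downarrow l$ and $x_2\uparrow r$, we obtain $EG(X_\tau)\le\int Gf\,dx$. Both sides are integrals against probability measures, so the two measures coincide. *Q.E.D.*
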